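\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title[Deviations of the averaged R\'ev\'esz estimator]{The large deviation speed and the exact moderate deviation range of the averaged stochastic approximation estimator of a regression function}
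\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the logarithmic deviation probabilities of the averaged R\'ev\'esz regression estimator at all moderate and large scales, for responses with tails of type $\exp(-cy^p)$, $p\ge1$. The rate function is an infimal convolution of three explicit powers. One is the Gaussian rate. The other two come from a large iterate followed by a long period with no observation near the point of estimation. For Gaussian errors, a compactly supported kernel and variance-minimizing weights, the large deviation speed is $(nh_n)^{2/3}$, and the quadratic moderate deviation principle at scale $v_n$ holds if and only if $v_n/(nh_n)^{1/4}\to\infty$. This corrects the principles stated by Y.~Slaoui (arXiv:1304.7678). The results hold in any dimension and under weaker conditions on the stepsize, and the Gaussian kernel is also treated.
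\end{abstract}

\maketitle

\section{Introduction}

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)\in\R^d\times\R$, where $X$ has density $f$. We want to estimate $r(x)=\E(Y|X=x)$ at a point where $f(x)>0$. Given a kernel $K$, bandwidths $(h_n)$ and stepsizes $(\gamma_n)$, put
\[
K_n=K\Big(\frac{x-X_n}{h_n}\Big),\qquad \eps_n=\gamma_nh_n^{-d}.
\]
The algorithm of P.~R\'ev\'esz \cite{Rev77}, in the form studied by A.~Mokkadem et al.\ \cite{Mok09}, starts from a number $r_0(x)$ and computes
\begin{equation}\label{algo}
r_n(x)=(1-\eps_nK_n)r_{n-1}(x)+\eps_nK_nY_n .
\end{equation}
Its average with positive weights $(q_n)$, introduced in \cite{Mok09}, is
\begin{equation}\label{aver}
\overline r_n(x)=\frac1{Q_n}\sum_{k=1}^nq_kr_k(x),\qquad Q_n=\sum_{k=1}^nq_k .
\end{equation}

Large and moderate deviations of the Nadaraya--Watson estimator were obtained by D.~Louani \cite{Lou99} and by A.~Mokkadem et al.\ \cite{Mok08}, who also treat its semi-recursive version. For \eqref{aver} with $d=1$, Y.~Slaoui \cite{Sla13} states a large deviation principle with speed $nh_n$. He also states a quadratic moderate deviation principle for every $v_n\to\infty$ such that $v_n^2=o(nh_n)$ and $v_nh_n^2\to0$. His argument replaces $\overline r_n(x)$ by a linear statistic and discards remainders that are small almost surely. These remainders are not small on the exponential scale, and we shall see that both statements fail for Gaussian errors.

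For general averaged algorithms, deviation inequalities are proved in \cite{Fan22,Dur22,Agr26}. In particular, S.~Agrawal et al.\ \cite{Agr26} show that steps which fail to contract can make the tails of the error heavier. We know of no earlier determination of the true speed or rate function for \eqref{aver} with unbounded responses.

We use the terminology of \cite{Dem98}. A real sequence $(Z_n)$ satisfies a large deviation principle (LDP) with speed $s_n\to\infty$ and good rate function $I$ if $I$ has compact level sets and, for all Borel sets $B$,
\[
-\inf_{B^\circ}I\le\liminf_n s_n^{-1}\log\PP[Z_n\in B]\le\limsup_n s_n^{-1}\log\PP[Z_n\in B]\le-\inf_{\overline B}I .
\]
A moderate deviation principle (MDP) is an LDP for $(v_nZ_n)$ with $v_n\to\infty$.

Our first result is the pointwise LDP. Let $h_n$ and $q_n$ be proportional to $n^{-a}$ and $n^{-q}$, let $K$ have compact support, and let the tails of $Y$ be of type $\exp(-cy^p)$. With $\rho=(1-q)/(1-ad)$, the speed is
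\[
\min\Big\{(nh_n^d)^{p\rho/(1+p\rho)},\ nh_n^d\,(n\gamma_n)^{-1/(1+p)}\Big\},
\]
which is always $o(nh_n^d)$. For example, take $d=1$, $q=a$, $f>0$ everywhere, $r$ bounded, $\mathcal N(0,\sigma^2)$ errors, and $\eps_k\le\eps_1=1/\|K\|_\infty$. Then, for $t>0$ and with $\lambda$ the Lebesgue measure,
\begin{equation}\label{example}
\lim_{n\to\infty}\frac{\log\PP[\overline r_n(x)-r(x)\ge t]}{(nh_n)^{2/3}}
=-\frac32\Big(\frac{f(x)\lambda(K>0)\,t}{(1-a)\sigma}\Big)^{2/3}.
\end{equation}
The reason is that \eqref{algo} does not move while $K_n=0$. An iterate of size $L$ costs about $L^2$ in the exponent. Keeping it long enough to shift the average costs about $nh_n/L$.

Our second result, which contains the first, is an LDP at every speed $s_n=o(nh_n^d)$. It shows that the quadratic MDP holds if and only if
\begin{equation}\label{threshold}
v_n\gg\max\Big\{(nh_n^d)^{1/(2+p(2\rho-1))},\ (n\gamma_n)^{1/(2+p)}\Big\},
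\end{equation}
and it gives the rate function at and beyond this threshold. For bounded responses there is no threshold. Throughout, the restrictions $\alpha>3/4$ and $1-\alpha<a<(4\alpha-3)/2$ placed in \cite{Sla13} on the stepsize exponent $\alpha$ are replaced by $0<ad<\alpha\le1$.

The comparison with the Nadaraya--Watson estimator therefore depends on the scale. In the setting of \eqref{example}, if $v_n\gg(nh_n)^{1/4}$, the MDP rate of $\overline r_n(x)$ is larger by the factor $1/(1-a)$, as claimed in \cite{Sla13}. If $v_n\ll(nh_n)^{1/4}$, the Nadaraya--Watson estimator is the more concentrated, since its speed is of higher order.

The transition resembles the one found by A.~V.~Nagaev \cite{Nag69} for sums of stretched exponential variables; see F.~Brosset et al.\ \cite{Bro20} for the critical rate function. Sublinear speeds caused by one long excursion are known for additive functionals of diffusions \cite{Baz22}. Writing an averaged linear algorithm as a weighted sum of its errors is standard \cite{Pol92}. Here the weights are random, and the main work is to control their $\ell^{p/(p-1)}$ norm with the exact constant.

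\section{Assumptions and main results}

Our sequences belong to the following class, due to J.~Galambos and E.~Seneta \cite{Ga73}.

\begin{definition}
A positive sequence $(u_n)$ is in $\GS(\gamma)$ if $n(1-u_{n-1}/u_n)\to\gamma$.
\end{definition}

Such a sequence is regularly varying with index $\gamma$, and it is eventually monotone if $\gamma\ne0$. If $\gamma>-1$, then $\sum_{k\le n}u_k\sim nu_n/(1+\gamma)$. We use these facts, the uniform convergence theorem and Potter's bounds \cite[Section 1.5]{BGT} without further mention.

\subsection{Pointwise LDP for the averaged algorithm \eqref{aver}}

Write $\sigma^2(t)=\mathrm{Var}(Y|X=t)$ and read $0^{-p}$ as $+\infty$. We make the following assumptions.
\begin{itemize}
\item[(A1)] $K:\R^d\to[0,\infty)$ is measurable and bounded, and $\int K=1$.
\item[(A2)] $(\gamma_n)\in\GS(-\alpha)$, $(h_n)\in\GS(-a)$ and $(q_n)\in\GS(-q)$, with $0<ad<\alpha\le1$, $n\gamma_n\to\infty$ and $q<(1+ad)/2$.
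\item[(A3)] $\E|Y|<\infty$. The functions $f$, $r$, $\sigma^2$ are continuous at $x$, and $f(x)\sigma^2(x)>0$.
\item[(A4)] There are $p\ge1$ and constants $\tau_\pm,\Theta_{k,\pm}\in[0,\infty)$ such that:\\
i) $y^{-p}\log\PP[\pm Y>y\,|\,X=t]\to-\tau_\pm^{-p}$ as $(y,t)\to(\infty,x)$;\\
ii) for each $k\geq1$, $y^{-p}\log\PP[\pm r_k(x)>y]\to-\Theta_{k,\pm}^{-p}$ as $y\to\infty$;\\
iii) if the support of $K$ is unbounded, then $f$ is bounded and, for some $c>0$, $\sup_t\E[e^{c|Y|^p}|X=t]<\infty$.
\end{itemize}
Let $p'=p/(p-1)\in(1,\infty]$ and let $\kappa$ be the essential supremum of $K$. Set
\[
\Theta_\pm=\limsup_{k\to\infty}\Theta_{k,\pm},\qquad
\Pi_{j,k}=\prod_{i=j+1}^k(1-\eps_iK_i),\qquad \omega_{j,k}=\eps_jK_j\Pi_{j,k}.
\]
Part (iii) of the next proposition verifies (A4) in the usual regression model.

\begin{prop}[Properties of the tail constants]\label{prop:tail}
Let (A1)--(A3) hold.
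\begin{enumerate}
\item[(i)] Under (A4), $\Theta_\pm<\infty$.
\item[(ii)] Under (A4), if $K$ has compact support and $\tau_\pm>0$, then $\Theta_\pm>0$.
\item[(iii)] Let $Y=r(X)+\sigma(X)Z$, where $f,r,\sigma$ are bounded, $Z$ is independent of $X$, and $\log\PP[\pm Z>y]\sim-(y/\tau)^p$. Then (A4) holds with
\[
\tau_\pm=\tau\sigma(x),\qquad
\Theta_{k,\pm}=\tau\operatorname*{ess\,sup}\big\|(\sigma(X_j)\omega_{j,k})_{1\le j\le k}\big\|_{p'} .
\]
If $\sigma$ is constant, $f>0$ everywhere and $\eps_k\le\eps_1=1/\kappa$ for all $k$, then $\Theta_\pm=\tau\sigma$.
\end{enumerate}
\end{prop}

Put $\rho=(1-q)/(1-ad)$, so that $\rho>1/2$. Put also $\mu=f(x)\lambda(K>0)$ and $\kappa_p=\kappa^{1/p}(p')^{-1/p'}$, with $\kappa_1=\kappa$. The rate functions involve the constants
\[
C_\pm=\frac{\Theta_\pm}{\mu^\rho}\,\frac{(p\rho)^\rho}{(1+p\rho)^{\rho+1/p}},\qquad
D_\pm=\frac{(1-q)\tau_\pm\kappa_p}{\mu}\,\frac{p}{(1+p)^{1+1/p}} .
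\]
In a rate function $I(t)$, the sign $\pm$ is the sign of $t$, and $I(0)=0$.

\begin{theorem}[Pointwise LDP]\label{th:LDP}
Let (A1)--(A4) hold, let $K$ have compact support, and let $h_n$ and $q_n$ be proportional to $n^{-a}$ and $n^{-q}$. Set
\[
s_n'=(nh_n^d)^{p\rho/(1+p\rho)},\qquad s_n''=nh_n^d(n\gamma_n)^{-1/(1+p)} .
\]
\begin{enumerate}
\item[(i)] If $s_n'=o(s_n'')$, which is the case when $q\ge ad$, then $(\overline r_n(x)-r(x))$ satisfies an LDP with speed $s_n'$ and good rate function
\[
t\mapsto\Big(\frac{|t|}{(1-ad)^\rho C_\pm}\Big)^{p/(1+p\rho)}.
\]
\item[(ii)] If $s_n''=o(s_n')$, it satisfies an LDP with speed $s_n''$ and good rate function $t\mapsto(|t|/D_\pm)^{p/(1+p)}$.
\end{enumerate}
\end{theorem}

Formula \eqref{example} is the case $p=2$, $\rho=1$, $\Theta_\pm=\sqrt2\sigma$. The case where $s_n'/s_n''$ has a finite positive limit is covered by Theorem~\ref{th:all}.

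\subsection{Pointwise MDP for the averaged algorithm \eqref{aver}}

Let $(v_n)$ be a positive sequence and let $\beta_k=h_k^{-d}|\E[K_k(Y_k-r(x))]|$. We assume that the bias is negligible:
\begin{itemize}
\item[(A5)] $v_nQ_n^{-1}\sum_{k\le n}q_k\beta_k\to0$.
\end{itemize}
Since $\beta_k\to0$, this holds for bounded $(v_n)$. Under the hypotheses of \cite{Sla13} one has $\beta_k=O(h_k^2)$ and $q<1-2a$, so (A5) follows from $v_nh_n^2\to0$.

Define
\[
N_k=\sum_{j\le k}h_j^d,\qquad m(s)=\min\{k:N_k\ge s\},\qquad \Phi(s)=Q_{m(s)}.
\]
The function $\Phi$ is regularly varying with index $\rho$. To a speed $(s_n)$ we attach a Gaussian scale, an early scale and a late scale:
\[
g_n=\Big(\frac{s_n}{nh_n^d}\Big)^{1/2},\qquad
e_n=\frac{s_n^{1/p}\Phi(s_n)}{Q_n},\qquad
l_n=\frac{(s_n\eps_n)^{1/p}s_n}{nh_n^d}.
\]
Finally, let
\[
\Sigma^2=\frac{(1-q)^2}{1+ad-2q}\,\frac{\sigma^2(x)}{f(x)}\int K^2 .
\]

\begin{theorem}[Deviations at all scales]\label{th:all}
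Let (A1)--(A5) hold and let $K$ have compact support. Suppose that $s_n\to\infty$, $s_n=o(nh_n^d)$ and
\[
v_n(g_n,e_n,l_n)\to(\theta_1,\theta_2,\theta_3)\in[0,\infty)^3 .
\]
Then $(v_n(\overline r_n(x)-r(x)))$ satisfies an LDP with speed $s_n$ and good rate function
\[
I(t)=\inf\Big\{\sum_{i=1}^3u_i:\ u_i\ge0,\ \
\theta_1\Sigma\sqrt{2u_1}+\theta_2C_\pm u_2^{\rho+1/p}+\theta_3D_\pm u_3^{1+1/p}\ge|t|\Big\}.
\]
\end{theorem}

\begin{theorem}[Range of the quadratic MDP]\label{th:MDP}
Let (A1)--(A5) hold, with $v_n\to\infty$ and $s_n=nh_n^d/v_n^2\to\infty$. Then $(v_n(\overline r_n(x)-r(x)))$ satisfies an LDP with speed $s_n$ and rate function $t^2/(2\Sigma^2)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $v_n(e_n+l_n)\to0$;
\item[(ii)] $v_n(e_n+l_n)=O(1)$, and either $\mu=\infty$, or $K$ has compact support and $\tau_\pm=\Theta_\pm=0$;
\item[(iii)] $Y$ is bounded.
\end{enumerate}
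If $K$ has compact support and $\tau_++\tau_->0$, then condition (i) is also necessary.
\end{theorem}

\paragraph{Comments}
Let $h_n$ and $q_n$ be proportional to powers of $n$. Then
\begin{equation}\label{power}
e_n\sim s_n^{1/p}\big((1-ad)s_n/(nh_n^d)\big)^\rho,
\end{equation}
and condition (i) is exactly \eqref{threshold}.

1. Take $X$ and $Y$ independent standard normal, the Epanechnikov kernel, $\gamma_n=n^{-9/10}$ and $h_n=q_n=n^{-1/5}$. All the hypotheses of \cite{Sla13} hold. The LDP has speed $n^{8/15}$ instead of $n^{4/5}$. Within the stated range $1\ll v_n\ll n^{2/5}$, the quadratic MDP holds only for $v_n\gg n^{1/5}$.

2. The tail hypothesis of \cite{Sla13} makes $t\mapsto f(t)\E[e^{uY}|X=t]$ bounded for every real $u$. For compactly supported $K$, this implies (A4) with $p=1$ and all tail constants zero. By (ii), the MDP of \cite{Sla13} is therefore true for such kernels, under its own hypotheses, as soon as
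\[
v_n\ge c\max\{(nh_n)^{1/(1+2\rho)},(n\gamma_n)^{1/3}\}\quad\text{for some }c>0.
\]
If $v_n$ is smaller than this by a power of $n$, the MDP fails for errors with density proportional to $e^{-|y|^p}$, with $p>1$ close to $1$.

\subsection{Kernels of Gaussian type}

\begin{theorem}\label{th:gauss}
Let (A1)--(A5) hold with $\alpha<1$ and $q>ad-(\alpha-ad)/p$. Suppose that $\log K(z)\sim-c_K|z|^\nu$ as $|z|\to\infty$, where $c_K,\nu>0$. Put $\tilde s_n=s_n(\log s_n)^{-d/\nu}$. Then Theorem~\ref{th:all} holds for this kernel with $l_n$ replaced by $0$, with $e_n$ replaced by $s_n^{1/p}\Phi(\tilde s_n)/Q_n$, and with $\mu$ replaced by
\[
\tilde\mu=f(x)\,\lambda(|z|\le1)\Big(\frac{1-\alpha}{c_K(1-ad)}\Big)^{d/\nu}.
\]
\end{theorem}

For $d=1$, a Gaussian kernel, Gaussian errors and $q_n=h_n$, the LDP thus has speed $(nh_n)^{2/3}(\log n)^{1/3}$. For bounded responses our results give the MDP on its whole range, but they do not identify the LDP at speed $nh_n^d$.

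\section{Proofs}

After subtracting $r(x)$ from $Y$ and from $r_0(x)$, we may assume that $r(x)=0$. We write $f$, $r_k$, $\overline r_n$, $s$ for $f(x)$, $r_k(x)$, $\overline r_n(x)$, $s_n$. Throughout, $s\to\infty$ and $s=o(nh_n^d)$. All the arguments remain valid along a subsequence. Intervals are sets of integers, and $\|w\|_{p',\cK}$ is the $\ell^{p'}$ norm of $(w_j)_{j\in\cK}$.

Let $\cV$ be a small neighbourhood of $x$ if $K$ has compact support, and let $\cV=\R^d$ otherwise. The density of $X$, the function $r$ and $\E[e^{c|Y|^p}|X=\cdot\,]$ are bounded on $\cV$ for some $c>0$. By dominated convergence,
\begin{equation}\label{bochner}
h_j^{-d}\,\E[\varphi_1(K_j)\varphi_2(X_j)]\to f\varphi_2(x)\int\varphi_1(K)
\end{equation}
whenever $\varphi_1(0)=0$, $\varphi_1(K)$ is integrable, and $\varphi_2$ is bounded on $\cV$ and continuous at $x$.

Let $j_0$ be a large integer. For $j\ge j_0$ we may assume that $\kappa\eps_j\le1/2$, that $\eps_j$ decreases, that $j\eps_j$ increases, and that $K_j>0$ implies $X_j\in\cV$. Set
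\[
\xi_j=Y_j-r(X_j),\qquad A_j=\sum_{k=j}^nq_k\Pi_{j,k},\qquad w_j=\eps_jK_jA_j .
\]
Solving \eqref{algo} from time $j_0$ gives the exact decomposition
\begin{equation}\label{decomp}
Q_n\overline r_n=\sum_{k<j_0}q_kr_k+A_{j_0}r_{j_0}+\sum_{j=j_0+1}^nw_j\xi_j+\sum_{j=j_0+1}^nw_jr(X_j).
\end{equation}
The coefficients $A_{j_0}$ and $w_j$ are measurable with respect to $\cX=\sigma(X_j:j>j_0)$. Given $\cX$, the variables $r_{j_0},\xi_{j_0+1},\dots,\xi_n$ are independent. We also use the notation
\begin{gather*}
z_n=\frac{Q_n}{v_n},\qquad \Gamma_n=Q_ng_n,\qquad V_n=\frac{\Sigma^2\Gamma_n^2}{s},\qquad
b_j=\frac{q_j}{f\gamma_j},\qquad \bar w_j=\eps_jK_jb_j,\\
\psi_n=\max_{m(s)\le k\le n}q_kh_k^{-d},\qquad
\phi_n=\max_{m(s)\le k\le n}\eps_k^{1/p}q_kh_k^{-d}.
\end{gather*}
Take $\rho'\in(1/2,\min(\rho,1))$. For $m(s)\le k\le n$ we have $q_kh_k^{-d}\asymp Q_k/N_k\le CQ_nN_n^{-\rho'}s^{\rho'-1}$. Since $\Gamma_n\asymp Q_n(s/N_n)^{1/2}$, it follows that
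\begin{equation}\label{psi}
\Phi(s)=O(s\psi_n),\qquad s\psi_n=o(\Gamma_n).
\end{equation}

For $u\ge0$, let $G(u)$ be the maximum of
\begin{equation}\label{gain}
\theta_1\Sigma\sqrt{2u_1}+\theta_2\Theta_+u_2^{1/p}\Big(\frac{u_3}\mu\Big)^\rho+\theta_3(1-q)\tau_+\kappa_pu_4^{1/p}\frac{u_5}\mu
\end{equation}
over $u_1,\dots,u_5\ge0$ with $\sum u_i\le u$. Theorems~\ref{th:LDP} and~\ref{th:all} reduce to two bounds.

\begin{prop}[Upper bound]\label{prop:up}
Under the hypotheses of Theorem~\ref{th:all}, if $t>G(u)$, then $\limsup s^{-1}\log\PP[v_n\overline r_n\ge t]\le-u$.
\end{prop}

\begin{prop}[Lower bound]\label{prop:low}
Under the same hypotheses, if $0<t<G(u)$, then $\liminf s^{-1}\log\PP[v_n\overline r_n\ge t]\ge-u$.
\end{prop}

Indeed, maximizing \eqref{gain} with $u_2+u_3$ and $u_4+u_5$ fixed shows that $I(t)=\inf\{u:G(u)\ge t\}$ for $t>0$. The function $G$ is either zero or an increasing homeomorphism of $[0,\infty)$. Hence $s^{-1}\log\PP[v_n\overline r_n\ge t]\to-I(t)$ for $t>0$. Changing the signs of $Y$ and $r_0$ gives the left tail. On each half-line, $I$ is either infinite away from $0$, or continuous, strictly monotone and unbounded. The tail limits therefore imply the LDP, which proves Theorem~\ref{th:all}.

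For Theorem~\ref{th:LDP}, take $v_n=1$. By \eqref{power}, $e_n\sim(1-ad)^\rho(s_n/s_n')^{\rho+1/p}$, while $l_n=(s_n/s_n'')^{1+1/p}$. So $(\theta_1,\theta_2,\theta_3)$ equals $(0,(1-ad)^\rho,0)$ in case (i) and $(0,0,1)$ in case (ii).

The two propositions rest on three lemmas, which hold under (A1)--(A4) whatever the support of $K$. Put $k_0=j_0$ and $k_i=k_{i-1}+\lceil h_{k_{i-1}}^{-d}\log^2k_{i-1}\rceil$, and call $\cB_i=(k_{i-1},k_i]$ a \emph{block}. The \emph{mass} of a set $\cK$ is $N(\cK)=\sum_{k\in\cK}h_k^d$. Set
\[
B_i=N(\cB_i),\qquad F_i=\frac1{fB_i}\sum_{j\in\cB_i}K_j,\qquad
A_j^{\cK}=\sum_{k\in\cK\cap[j,n]}q_k\Pi_{j,k}.
\]
As $k_{i-1}\to\infty$, we have $k_i/k_{i-1}\to1$, $B_i\sim\log^2k_i$ and $\eps_{k_i}B_i\to0$.

\begin{lemma}[A pathwise bound]\label{lem:path}
Let $\chi,\delta\in(0,1)$ and let $j_0$ be large enough. If $\cK$ contains every block with $F_i<\chi$, then
\[
A_j\le(1+\delta)\big(b_j/\chi+A_j^{\cK}\big)\qquad(j_0<j\le n).
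\]
\end{lemma}

\begin{lemma}[The random weights]\label{lem:w}
Let $\delta\in(0,1/10)$, $u_0>0$ and $0<\mu'<\mu$, and let $j_0$ be large enough. For all large $n$ there are an event $\Omega_n$, a set $\cE\subset(j_0,n]$ and variables $T_1,T_2\ge0$, all $\cX$-measurable, such that
\[
\PP[\Omega_n^c]\le e^{-u_0s},\qquad \E e^{\mu'(T_1+T_2)}=O(1),
\]
and the following bounds hold uniformly on $\Omega_n$, where $\cE^c=(j_0,n]\setminus\cE$.
\begin{enumerate}
\item[(a)] $\max_{\cE^c}w_j=o(\Gamma_n/s)$, $\ \sum_{\cE^c}w_j^2=O(V_n)$, and $\sum_{\cE^c}w_j^2\sigma^2(X_j)\le(1+5\delta)^2V_n$.
\item[(b)] $A_{j_0}+\|w\|_{1,\cE}=o(\Gamma_n)$.
\item[(c)] $A_{j_0}\le\Phi(T_1+2\delta s)+o(\Phi(s))$.
\item[(d)] $\|w\|_{p',\cE}\le(1+3\delta)\kappa_p\phi_nT_2+\delta\Phi(s)+o(\Gamma_ns^{-1/p})$.
\item[(e)] If (A5) holds and $\Gamma_n=O(z_n)$, then $|\sum_{j_0<j\le n}w_jr(X_j)|\le\delta z_n$.
\end{enumerate}
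\end{lemma}

\begin{lemma}[The errors]\label{lem:noise}
Let $\xi=Y-r(X)$ and $\Lambda_t(y)=\log\E[e^{y\xi}|X=t]$.
\begin{enumerate}
\item[(i)] As $y\to0$, $\Lambda_t(y)=\sigma^2(t)y^2/2+O(|y|^3)$ uniformly in $t\in\cV$.
\item[(ii)] There are finite constants $\tau'$ and $R$ such that, for every $\cX$-measurable $\cE\subset(j_0,n]$ and every $u>0$,
\[
\PP\Big[\sum_{j\in\cE}w_j\xi_j>R\|w\|_{1,\cE}+\tau'u^{1/p}\|w\|_{p',\cE}\,\Big|\,\cX\Big]\le e^{-u}.
\]
If $K$ has compact support, any $\tau'>\tau_+$ is admissible once $j_0$ is large.
\end{enumerate}
\end{lemma}

We prove the three lemmas first, then Propositions~\ref{prop:up} and~\ref{prop:low}, then Theorems~\ref{th:MDP} and~\ref{th:gauss}. Proposition~\ref{prop:tail}, whose proof uses none of these, comes last.

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
In this proof, $o(\cdot)$ and $\sim$ refer to $j_0\to\infty$, uniformly in $j$, $n$ and the sample. Since $b_{k+1}-b_k=O(b_k/k)=o(q_k)$, summation by parts gives
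\begin{align*}
H&:=\sum_{k=j+1}^nb_k(\Pi_{j,k-1}-\Pi_{j,k})+b_{n+1}\Pi_{j,n}\\
&\phantom{:}=b_j+\sum_{k=j}^n(b_{k+1}-b_k)\Pi_{j,k}=b_j+o(A_j).
\end{align*}
All the terms in the definition of $H$ are nonnegative. For every block,
\[
\sum_{k\in\cB_i}q_k\sim b_{k_i}f\eps_{k_i}B_i=o(b_{k_i}).
\]
If $\cB_i\subset(j,n]$ and $F_i\ge\chi$, then
\[
1-\Pi_{k_{i-1},k_i}\ge1-e^{-\chi f\eps_{k_i}B_i}\sim\chi f\eps_{k_i}B_i .
\]
So the contribution of such a block to $A_j$ is at most $(1+o(1))/\chi$ times its contribution to $H$. The block containing $j$ contributes $o(b_j)$ to $A_j$. A last incomplete block $(k_{i-1},n]$ with $k_{i-1}\ge j$ contributes $o(b_n)\Pi_{j,k_{i-1}}=o(H)$. Therefore
\[
A_j\le A_j^{\cK}+(1+o(1))\chi^{-1}(b_j+o(A_j)),
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:w}}
\begin{proof}
\emph{Step 1: exceptional blocks.}
Let $\cI$ be the union of the blocks with $|F_i-1|>\delta$. By \eqref{bochner} and Bernstein's inequality, for $j_0$ large,
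\begin{equation}\label{irreg}
\PP[|F_i-1|>\delta]\le e^{-2c_\delta B_i},
\end{equation}
where $c_\delta>0$ does not depend on $j_0$. Fix $\mu''\in(\mu',\mu)$. Choose $y$ large and then $\eta\in(0,1/2)$ so that $f\int(1-e^{-yK})-fy\eta>\mu''$. By \eqref{bochner}, for $j_0$ large,
\[
\PP[F_i<\eta]\le\exp\Big(y\eta fB_i-\sum_{j\in\cB_i}\E[1-e^{-yK_j}]\Big)\le e^{-\mu''B_i}.
\]
Let $\cS\subset\cI$ be the union of the blocks with $F_i<\eta$. The blocks are independent, and $\sum_ie^{-cB_i}<\infty$ for every $c>0$. Hence
\[
\E e^{c_\delta N(\cI)}<\infty,\qquad \E e^{\mu'N(\cS)}<\infty .
\]
Put $M=(u_0+1)/c_\delta$. We work on the event $\{N(\cI)\le Ms\}$, whose complement has probability $O(e^{-(u_0+1)s})$. The event $\Omega_n$ is obtained from it by removing events of probability $o(e^{-u_0s})$ in Steps 3 and 5.

\emph{Step 2: the beginning of the sample.}
The interval $(j,(1+\delta)j]$ has mass at least $cN_j$ for large $j$, where $c=c(\delta)>0$. Put $M'=\max(M+1,4M/c)$ and $m_n=m(M's)$, so that $m_n=o(n)$. For $j\ge m_n$, the blocks contained in this interval and disjoint from $\cI$ have total mass at least $cN_j/2$. Hence $\Pi_{j,\lfloor(1+\delta)j\rfloor}\le e^{-c'j\gamma_j}$. Iterating and using $j\gamma_j\to\infty$, we find a deterministic sequence $L_n\to\infty$ such that
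\begin{equation}\label{decay}
\Pi_{j,k}\le(j/k)^{L_n}\qquad(j\ge m_n,\ k\ge(1+\delta)j).
\end{equation}
It follows that, for large $n$,
\begin{equation}\label{Am}
Q_{m_n}+A_{m_n}\le C_1\Phi(s),
\end{equation}
with $C_1$ independent of $j_0$.

Let $j_0\le i<k\le n$. The identity $A_{j-1}=q_{j-1}+A_j-w_j$ shows that $\max_{i\le j\le k}A_j$ and $\|w\|_{1,(i,k]}$ are both at most $Q_k+A_k$. Since $\|w\|_{p'}\le\|w\|_1^{1/p'}\|w\|_\infty^{1/p}$, we obtain
\begin{equation}\label{crude}
\|w\|_{p',(i,k]}\le(\kappa\eps_i)^{1/p}(Q_k+A_k).
\end{equation}
Thus, if $j_0$ is large,
\begin{equation}\label{early}
\|w\|_{p',(j_0,m_n]}\le\delta\Phi(s),\qquad
\max_{j_0\le j\le m_n}A_j+\|w\|_{1,(j_0,m_n]}\le2C_1\Phi(s).
\end{equation}

Set $T_1=N(\cS\cap(j_0,m_n])$ and $T_2=N(\cS\cap(m_n,n])$. The bound on $\E e^{\mu'(T_1+T_2)}$ follows from Step 1. Let $k^*=m(T_1+2\delta s)$, so that $k^*\le m_n$. The blocks contained in $(j_0,k^*]$ and disjoint from $\cS$ have total mass at least $\delta s$. Hence $\Pi_{j_0,k^*}\le\exp(-\eta f\delta s\eps_{m_n})$, which tends to $0$ because $s\eps_{m_n}\asymp m_n\gamma_{m_n}$. Now $A_{j_0}\le Q_{k^*}+\Pi_{j_0,k^*}A_{k^*}$ gives (c).

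\emph{Step 3: proof of (a) and (b).}
Define
\[
\cE'=\{j\in(m_n,n]:A_j>(1+4\delta)b_j\},\qquad \cE=(j_0,m_n]\cup\cE' .
\]
On $\cE^c$ we have $w_j\le(1+4\delta)\bar w_j=O(\psi_n)$, which is $o(\Gamma_n/s)$ by \eqref{psi}. The sum $\sum_{m_n<j\le n}\bar w_j^2\sigma^2(X_j)$ has independent nonnegative terms of size $O(\psi_n^2)$. By \eqref{bochner}, its mean is equivalent to
\[
\frac{\sigma^2(x)}f\int K^2\,\sum_{j\le n}q_j^2h_j^{-d}\sim V_n .
\]
By Bernstein's inequality, any fixed relative deviation from the mean has probability at most $2\exp(-cV_n/\psi_n^2)$. Moreover $V_n/(s\psi_n^2)\to\infty$ by \eqref{psi}. The same argument applies without the factors $\sigma^2(X_j)$. This proves (a).

Lemma~\ref{lem:path} with $\chi=1-\delta$ gives
\begin{equation}\label{AI}
A_j\le(1+3\delta)b_j+2A_j^{\cI}.
\end{equation}
Hence $A_j\le CA_j^{\cI}$ on $\cE'$, with $C=C(\delta)$. Since $\sum_{m_n<j\le k}\omega_{j,k}\le1$,
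\[
\|w\|_{1,\cE'}\le C\sum_{k\in\cI\cap(m_n,n]}q_k\le CMs\psi_n .
\]
With \eqref{early} and \eqref{psi}, this proves (b).

\emph{Step 4: proof of (d).}
We first show that, for $m_n<k\le n$,
\begin{equation}\label{omega}
\|\omega_{\cdot,k}\|_{p',(m_n,k]}\le(1-\delta)^{-1}\kappa_p\eps_k^{1/p}.
\end{equation}
For $m_n<j\le k$ we have $\eps_j/\eps_k\le k/j$. By \eqref{decay}, $\eps_j\Pi_{j,k}^\delta\le(1+\delta)\eps_k$ as soon as $\delta L_n\ge1$. So $\omega_{j,k}\le(1+\delta)\kappa\eps_k\Pi_{j,k}^{1-\delta}$, which gives \eqref{omega} for $p=1$. For $p>1$, use also $\omega_{j,k}=\Pi_{j,k}-\Pi_{j-1,k}$ to get
\[
\sum_j\omega_{j,k}^{p'}\le\big((1+\delta)\kappa\eps_k\big)^{p'-1}\sum_j\Pi_{j,k}^{(1-\delta)(p'-1)}(\Pi_{j,k}-\Pi_{j-1,k}).
\]
The last sum is an upper Riemann sum of $y^{(1-\delta)(p'-1)}$ on a subinterval of $[0,1]$, with mesh at most $\kappa\eps_{m_n}$. It is thus at most $((1-\delta)p'+\delta)^{-1}+\kappa\eps_{m_n}$, which is below $((1-\delta)p')^{-1}$ for large $n$. This proves \eqref{omega}.

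Lemma~\ref{lem:path} with $\chi=\eta$ gives
\[
w_j\le\min(w_j,2\bar w_j/\eta)+(1+\delta)\sum_{k\in\cS\cap[j,n]}q_k\omega_{j,k}.
\]
On $\cE'$, the first term has $\ell^1$ norm $o(\Gamma_n)$ and $\ell^\infty$ norm $o(\Gamma_n/s)$, hence $\ell^{p'}$ norm $o(\Gamma_ns^{-1/p})$. Applying Minkowski's inequality and \eqref{omega} to the second term, we obtain
\begin{equation}\label{late}
\|w\|_{p',\cE'}\le(1+3\delta)\kappa_p\phi_nT_2+o(\Gamma_ns^{-1/p}).
\end{equation}
With \eqref{early}, this proves (d).

\emph{Step 5: proof of (e).}
By (b), the sum over $\cE$ is $o(z_n)$. The sum over $\cE^c$ is
\[
W=\sum_{m_n<j\le n}c_jK_jr(X_j),\qquad c_j=\eps_jA_j\mathbf 1_{\{A_j\le(1+4\delta)b_j\}} .
\]
The coefficient $c_j$ depends only on $X_{j+1},\dots,X_n$, and $0\le c_j\le2q_j/(fh_j^d)$. By \eqref{bochner} and $r(x)=0$, we have $\E[K_j^2r^2(X_j)]=o(h_j^d)$. Fix $R>0$ and let $y=\pm Rs/z_n$. Then $yc_jK_jr(X_j)\to0$ uniformly, by \eqref{psi}. Integrate successively over $X_{m_n+1},X_{m_n+2},\dots$, using $e^v\le1+v+v^2$ for $|v|\le1$. This gives
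\[
\log\E e^{yW}\le\frac{2|y|}f\sum_{j\le n}q_j\beta_j+y^2o(V_n)=o(s).
\]
Hence $\PP[|W|>\delta z_n/2]\le2e^{-R\delta s/2+o(s)}$. Taking $R$ large proves (e).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Part (i) is Taylor's formula, since $\xi$ has a conditional exponential moment that is bounded on $\cV$.

For (ii), choose $\tau'$ such that $\E[\exp((\xi_+/\tau')^p)|X=t]\le C$ on $\cV$. If $K$ has compact support, (A4) i) allows any $\tau'>\tau_+$ after shrinking $\cV$. There is $R$ such that, for all $t\in\cV$ and $y\ge0$,
\[
\Lambda_t(y)\le Ry+\sup_{z\ge0}\{yz-(z/\tau')^p\}.
\]
For small $y$ this follows from (i). For the other $y$ it holds because $\Lambda_t(y)$ exceeds the supremum by at most $\log C$. By H\"older's inequality,
\[
\sum_{j\in\cE}\Lambda_{X_j}(yw_j)\le Ry\|w\|_{1,\cE}+\sup_{z\ge0}\{y\|w\|_{p',\cE}\,z-(z/\tau')^p\}.
\]
We may assume that $\|w\|_{p',\cE}>0$. Choose $y$ with $y\|w\|_{p',\cE}=pu^{1-1/p}/\tau'$. The supremum is then attained at $z=\tau'u^{1/p}$, and Markov's inequality concludes the proof.
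\end{proof}

\subsection{Proof of Proposition~\ref{prop:up}}
\begin{proof}
By hypothesis, $\Gamma_n$ and $s^{1/p}\Phi(s)$ are $O(z_n)$. In particular $s^{1/p}=o(z_n)$. So (A4) ii) gives, for fixed $j_0$ and $\delta$,
\begin{equation}\label{first}
s^{-1}\log\PP\Big[\Big|\sum_{k<j_0}q_kr_k\Big|>\delta z_n\Big]\to-\infty .
\end{equation}
We also have
\begin{equation}\label{phi}
\limsup s^{1+1/p}\phi_n/z_n\le(1-q)\theta_3 .
\end{equation}
To see this, consider the index of the sequence $(\eps_k^{1/p}q_kh_k^{-d})$.
\begin{itemize}
\item If it is positive, the maximum $\phi_n$ is attained at $k=n$, and $s^{1+1/p}\phi_n\sim(1-q)Q_nl_n$.
\item If it is negative, the maximum is attained at $m(s)$, and $s\phi_n=O(\eps_{m(s)}^{1/p}\Phi(s))=o(\Phi(s))$.
\item If it is zero, then $\rho>1$ and $\phi_n=n^{o(1)}$. For those $n$ with $s\ge N_n^{1/4}$, we again have $s\phi_n=o(\Phi(s))$. For the others, $s^{1+1/p}\phi_n\le s^{1/2}N_n^{3/8+o(1)}=o(\Gamma_n)$.
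\end{itemize}

Apply Lemmas~\ref{lem:w} and~\ref{lem:noise} with $u_0=u+1$, $\mu'=(1-\delta)\mu$ and $\tau'=\tau_++\delta$. Take $j_0$ so large that $\Theta_{j_0,+}<\Theta':=\Theta_++\delta$. Put $U_3=\mu'T_1/s$ and $U_5=\mu'T_2/s$. Let $U_1,U_2,U_4$ be the smallest nonnegative numbers such that
\begin{gather*}
\sum_{\cE^c}w_j\xi_j\le(1+6\delta)\Sigma\Gamma_n\sqrt{2U_1},\qquad r_{j_0}\le\Theta'(sU_2)^{1/p},\\
\sum_{\cE}w_j\xi_j\le R\|w\|_{1,\cE}+\tau'(sU_4)^{1/p}\|w\|_{p',\cE}.
\end{gather*}
These three variables are independent given $\cX$. On $\Omega_n$, each of them satisfies
\[
\PP[U_i>y\,|\,\cX]\le Ce^{-ys}\qquad(0\le y\le u).
\]
For $U_2$ this is (A4) ii), and for $U_4$ it is Lemma~\ref{lem:noise}(ii). For $U_1$ it is Chernoff's bound with parameter $s\sqrt{2y}/((1+6\delta)\Sigma\Gamma_n)$, combined with (a) and Lemma~\ref{lem:noise}(i). Conditioning on $\cX$ and using $\E e^{s(U_3+U_5)}=O(1)$, we obtain
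\begin{equation}\label{joint}
\E\Big[\mathbf 1_{\Omega_n}\exp\Big((1-\delta)s\sum_{i=1}^5\min(U_i,u)\Big)\Big]=O(1).
\end{equation}
Thus, outside an event of probability $O(e^{-(1-\delta)us})$, the event $\Omega_n$ holds, $\sum U_i\le u$, and the event in \eqref{first} fails. In that case \eqref{decomp}, (b)--(e) and \eqref{phi} give
\begin{equation}\label{final}
\begin{split}
v_n\overline r_n\le{}&(1+6\delta)\theta_1\Sigma\sqrt{2U_1}+\theta_2\Theta'U_2^{1/p}\Big(\frac{U_3}{\mu'}+2\delta\Big)^\rho\\
&+(1+3\delta)\theta_3(1-q)\tau'\kappa_pU_4^{1/p}\frac{U_5}{\mu'}+\delta\theta_2\tau'u^{1/p}+2\delta+o(1).
\end{split}
\end{equation}
Apart from the $o(1)$, the maximum of the right side over $\sum U_i\le u$ tends to $G(u)<t$ as $\delta\to0$. The proposition follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}
\begin{proof}
Choose $u_1,\dots,u_5>0$ with sum at most $u$ for which \eqref{gain} exceeds $t$. Let $\delta$ be small. Apply Lemma~\ref{lem:w} with $u_0=u+1$ and a large $j_0$ such that $\Theta_{j_0,+}\ge\Theta_+-\delta$. We produce the three terms of \eqref{gain} on three disjoint parts of the sample.

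\emph{The middle of the sample.}
Let $J=(2\delta n,(1-2\delta)n]$. Let $\cD_1$ be the event that no block contained in $(\delta n,(1-\delta)n]$ lies in $\cI$, and that $\sum_J\bar w_j^2\sigma^2(X_j)$ is at least $1-\delta$ times its mean. By \eqref{irreg} and Bernstein's inequality, $\PP[\cD_1]\to1$.

On $\cD_1$, for $j\in J$, we have $A_j^{\cI}\le Q_ne^{-cn\gamma_n}=o(b_j)$. So $J\subset\cE^c$ by \eqref{AI}. For fixed $R$ and $0\le k-j\le R/\gamma_j=o(n)$, covering $(j,k]$ by blocks gives
\[
\Pi_{j,k}\ge\exp\big(-(1+\delta)f\gamma_j(k-j)-o(1)\big).
\]
Summing over $k$, with $R$ large, yields $A_j\ge(1-\delta)b_j$. Hence
\[
V_n':=\sum_Jw_j^2\sigma^2(X_j)\ge(1-\delta')^2V_n,
\]
where $\delta'\to0$ as $\delta\to0$.

Take any sequence of designs in $\cD_1\cap\Omega_n$. By (a) and Lemma~\ref{lem:noise}(i), $s^{-1}\sum_J\Lambda_{X_j}(yw_j\sqrt{s/V_n'})\to y^2/2$ for every real $y$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{Dem98} applies along this sequence. Therefore, uniformly on $\cD_1\cap\Omega_n$,
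\[
\PP\Big[\sum_Jw_j\xi_j\ge(1-\delta')\Sigma\Gamma_n\sqrt{2u_1}\,\Big|\,\cX\Big]\ge e^{-(u_1+o(1))s}.
\]

\emph{The beginning of the sample.}
Suppose that $\theta_2\Theta_+>0$ and $\delta<\Theta_+$. Let $\cD_2$ be the event that $K_j=0$ for $j_0<j\le m(u_3s/\mu)$. Since $\PP[K_j>0]\sim\mu h_j^d$, it has probability $e^{-(u_3+o(1))s}$. On $\cD_2$,
\[
A_{j_0}\ge\big((u_3/\mu)^\rho+o(1)\big)\Phi(s).
\]
We require $r_{j_0}>(\Theta_+-\delta)(u_2s)^{1/p}$, which has probability at least $e^{-(u_2+o(1))s}$.

If $\theta_2\Theta_+=0$, let $\cD_2$ be the sure event. We then require only $|r_{j_0}|\le C$, with $C$ such that this has probability at least $1/2$. By (b), $A_{j_0}r_{j_0}=o(z_n)$ in this case.

\emph{The end of the sample.}
If $\theta_3\tau_+=0$, let $\cD_3$ be the sure event and skip this part. Otherwise $l_n/g_n=(s\eps_n)^{1/p}g_n$ is bounded away from $0$, so $s\eps_n\to\infty$. Let $n'=n-\lceil u_5s/(\mu h_n^d)\rceil$. Fix $R$ large, and let $i_n=\lceil R/(\kappa\eps_n)\rceil$ if $p>1$ and $i_n=1$ if $p=1$. Take $i_n$ consecutive intervals of length $\lceil h_n^{-d}\rceil$, the last one ending at $n'$. Let $\cD_3$ be the event that:
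\begin{itemize}
\item each of these intervals contains exactly one $j$ with $K_j>0$, and this $j$ satisfies $K_j>(1-\delta)\kappa$;
\item $K_j=0$ for $n'<j\le n$.
\end{itemize}
This event involves only the last $o(n)$ observations. The condition on each interval has probability bounded away from $0$, and $i_n=o(s)$. Hence $\PP[\cD_3]=e^{-(u_5+o(1))s}$.

On $\cD_3$, let $n_1>\dots>n_{i_n}$ be the selected indices, and put $\varpi_i=\kappa\eps_ne^{-i\kappa\eps_n}$ for $i\le i_n$. For $R$ and $n$ large,
\[
w_{n_i}\ge(1-2\delta)\varpi_i\frac{q_nu_5s}{\mu h_n^d},\qquad
\|\varpi\|_{p'}\ge(1-\delta)\kappa_p\eps_n^{1/p}.
\]
We require
\[
\xi_{n_i}>\tau_+(u_4s)^{1/p}\big(\varpi_i/\|\varpi\|_{p'}\big)^{p'-1}\qquad(i\le i_n),
\]
the last factor being $1$ if $p=1$. These levels tend to infinity uniformly, because $s\eps_n\to\infty$. Their $p$th powers add up to $\tau_+^pu_4s$. By (A4) i), the requirement has conditional probability $e^{-(u_4+o(1))s}$. It implies
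\[
z_n^{-1}\sum_iw_{n_i}\xi_{n_i}\ge(1-3\delta)\theta_3(1-q)\tau_+\kappa_pu_4^{1/p}u_5/\mu+o(1).
\]

\emph{Conclusion.}
The events $\cD_1,\cD_2,\cD_3$ are independent. Their intersection with $\Omega_n$ therefore has probability at least $e^{-(u_3+u_5+o(1))s}$. On this intersection, by (a) and (b), the sum of the terms $w_j\xi_j$ not yet used has conditional variance $O(V_n+\|w\|_{1,\cE}^2)=o(z_n^2)$. It is thus at least $-\delta z_n$ with conditional probability at least $1/2$.

The requirements on $r_{j_0}$ and on the three groups of errors are independent given $\cX$. They all hold with probability at least $e^{-(u+o(1))s}$, and removing the event in \eqref{first} does not change this bound. By \eqref{decomp} and (e), we then have $v_n\overline r_n\ge t$, provided $\delta$ is small and $n$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{th:MDP}}
\begin{proof}
Here $z_n=\Gamma_n$ and $\theta_1=1$. The limit \eqref{first} holds in all three cases, since in case (iii) the sum is bounded and $z_n\to\infty$. For the lower bound, use the proof of Proposition~\ref{prop:low} with $\cD_2$ and $\cD_3$ both equal to the sure event. That argument uses neither compact support nor any further condition on $e_n$ and $l_n$.

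For the upper bound in cases (i) and (ii), pass to a subsequence along which $\theta_2$ and $\theta_3$ exist. Inequality \eqref{final} holds for any kernel, with any $\mu'<\mu$ and with the constant $\tau'$ of Lemma~\ref{lem:noise}. In case (i), $\theta_2=\theta_3=0$. If $\mu=\infty$, let $\mu'\to\infty$ and $\delta\to0$. The remaining part of (ii) is Theorem~\ref{th:all} with $C_\pm=D_\pm=0$. In case (iii), (b) gives $A_{j_0}r_{j_0}+\sum_{\cE}w_j\xi_j=o(z_n)$ on $\Omega_n$, so only $U_1$ is needed.

For necessity, suppose that $\tau_+>0$, the other case being symmetric. Then $C_+,D_+>0$ by Proposition~\ref{prop:tail}. If (i) fails, put $v_n'=1/(g_n+e_n+l_n)\le v_n$. Theorem~\ref{th:all} applies to $(v_n')$ along a subsequence on which $\theta_2+\theta_3>0$. Along it, for $t>0$,
\[
\PP[v_n\overline r_n\ge t]\ge\PP[v_n'\overline r_n\ge t]=e^{-(I(t)+o(1))s}.
\]
Since $\rho+1/p$ and $1+1/p$ exceed $1/2$, we have $I(t)=o(t^2)$ as $t\to\infty$. This contradicts the quadratic upper bound.
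\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}
\begin{proof}
Write $\tilde s=\tilde s_n$. The ratio $\Phi(s)/\Phi(\tilde s)$ is at most a power of $\log s$. We still have $\Gamma_n=O(z_n)$ and \eqref{first}. As $D\to\infty$, the set $\{K>1/D\}$ has measure equivalent to $\lambda(|z|\le1)(c_K^{-1}\log D)^{d/\nu}$, and it lies in a centred ball of radius $O((\log D)^{1/\nu})$. Hence, if $D_j=j^{\zeta+o(1)}$ with $\zeta>0$,
\begin{equation}\label{hit}
\PP[K_j>1/D_j]\sim\tilde\mu\Big(\frac\zeta{1-\alpha}\Big)^{d/\nu}h_j^d(\log N_j)^{d/\nu}.
\end{equation}

\emph{Upper bound.}
Keep $U_1,U_2,U_4$, with a fixed admissible $\tau'$, and put $U_5=0$. With $m'=m(\delta\tilde s)$, redefine
\[
U_3=\inf\big\{y\ge0:\ \Pi_{m',\,m((\delta+y/\tilde\mu)\tilde s)}\le1/s\big\},
\]
which is $\cX$-measurable. Fix $y>0$ and let $\vartheta=s/\log^2s$. For $m'<j\le m((\delta+y/\tilde\mu)\tilde s)$ we have $\vartheta\eps_j=j^{1-\alpha+o(1)}$. Markov's inequality and \eqref{hit} with $D_j=\vartheta\eps_j/\log j$ give
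\[
\PP[U_3>y]\le s^\vartheta\exp\Big(-\sum_j\E[1-e^{-\vartheta\eps_jK_j}]\Big)\le e^{-(y+o(1))s},
\]
the sum being over that range of $j$. Applying this on finer and finer grids of $[0,u]$ shows that \eqref{joint} holds with $e^{o(s)}$ as upper bound.

On $\Omega_n\cap\{U_3\le u\}$, put $k^*=m((2\delta+U_3/\tilde\mu)\tilde s)\le m_n$. Then $\Pi_{m',k^*}\le1/s$, and by \eqref{early},
\[
A_{j_0}\le Q_{m'}+A_{m'}\le q_{m'}+Q_{k^*}+A_{k^*}/s\le\big((2\delta+U_3/\tilde\mu)^\rho+o(1)\big)\Phi(\tilde s).
\]
By \eqref{crude}, this gives $\|w\|_{p',(j_0,m']}\le\delta\Phi(\tilde s)$ if $j_0$ is large. By \eqref{crude} and \eqref{Am},
\[
\|w\|_{p',(m',m_n]}=O(\eps_{m'}^{1/p}\Phi(s))=o(\Phi(\tilde s)).
\]
The hypothesis on $q$ says that $(\eps_k^{1/p}q_kh_k^{-d})$ has negative index. So in \eqref{late} we have $\phi_nT_2=O(\eps_{m(s)}^{1/p}\Phi(s))=o(\Phi(\tilde s))$. These bounds replace (c) and (d). They give \eqref{final} with $\tilde\mu$ in place of $\mu'$ and with $\theta_3=0$.

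\emph{Lower bound.}
Only $\cD_2$ has to be changed. Let $\zeta=(1+\delta)(1-\alpha)$ and $k=m(u_3\tilde s/\tilde\mu)$. Let $\cD_2$ be the event that
\[
K_j\le j^{-\zeta}\ \text{ for }j_0<j\le k,\qquad\text{and}\qquad\sum_{j_0<j\le k}\eps_jK_j\le\delta .
\]
By \eqref{hit}, the first condition has probability $\exp(-((1+\delta)^{d/\nu}u_3+o(1))s)$. Given this condition, the mean of $\eps_jK_j$ is at most $C\gamma_jj^{-\zeta(1-\delta/4)}\int K^{\delta/4}$, which is summable in $j$. So for $j_0$ large the second condition has conditional probability at least $1/2$. On $\cD_2$,
\[
A_{j_0}\ge(1-\delta)(Q_k-Q_{j_0})\sim(1-\delta)(u_3/\tilde\mu)^\rho\Phi(\tilde s).
\]
The rest of the proof of Proposition~\ref{prop:low} applies, and we let $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}
\begin{proof}
(i) For $k>j_0$, the iterate $r_k=\Pi_{j_0,k}r_{j_0}+\sum_{j_0<j\le k}\omega_{j,k}Y_j$ is a convex combination with $\cX$-measurable coefficients. By Jensen's inequality, for small $c>0$,
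\[
\E e^{c|r_k|^p}\le\max\Big\{\E e^{c|r_{j_0}|^p},\ \sup_{t\in\cV}\E[e^{c|Y|^p}|X=t]\Big\}<\infty .
\]
Hence $\Theta_{k,\pm}\le c^{-1/p}$ for all $k>j_0$.

(ii) For large $k$, the event $\{K_k=0\}$ has positive probability and is independent of $r_{k-1}$. On it, $r_k=r_{k-1}$. So $\Theta_{k,\pm}$ is eventually nondecreasing. On the event $\{|r_{k-1}|\le C,\ K_k>\kappa/2,\ \pm Y_k>y\}$ we have $\pm r_k\ge\eps_k\kappa y/2-C$. By (A4) i), $\Theta_{k,\pm}>0$ for large $k$ when $\tau_\pm>0$.

(iii) Conditions (A4) i) and iii) are immediate. For fixed $k$, the iterate $r_k$ differs from $\sum_{j\le k}c_jZ_j$ by a bounded variable, where $c_j=\sigma(X_j)\omega_{j,k}$ and the $Z_j$ are independent copies of $Z$. By H\"older's inequality, $|\sum c_jZ_j|\le\|c\|_{p'}(\sum|Z_j|^p)^{1/p}$. Moreover $\E\exp(\vartheta\sum|Z_j|^p)<\infty$ for $\vartheta<\tau^{-p}$. This gives the upper bound in (A4) ii).

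For the lower bound, fix a design with $c\ne0$. Choose $y_j\ge0$ with $\sum y_j^p=1$ and $\sum|c_j|y_j=\|c\|_{p'}$. Requiring $\pm\operatorname{sign}(c_j)Z_j>yy_j/\|c\|_{p'}$ whenever $c_j\neq0$ forces $\pm\sum c_jZ_j>y$. The conditional probability of this requirement is $\exp(-(1+o(1))y^p/(\tau\|c\|_{p'})^p)$. Fatou's lemma, applied on the designs where $\|c\|_{p'}$ is close to its essential supremum, gives the lower bound.

In the last case of the statement, $\|\omega_{\cdot,k}\|_{p'}\le\|\omega_{\cdot,k}\|_1\le1$. The value $1$ is approached when $K_1$ is close to $\kappa$ and $K_2,\dots,K_k$ are close to $0$, which has positive probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agr26}
\uppercase{Agrawal, S.---Maguluri, S. T.---Zubeldia, M.}:
\textit{Concentration of general stochastic approximation under heavy-tailed Markovian noise}, arXiv:2605.20999.

\bibitem{Baz22}
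\uppercase{Bazhba, M.---Blanchet, J.---Laeven, R. J. A.---Zwart, B.}:
\textit{Large deviations asymptotics for unbounded additive functionals of diffusion processes}, arXiv:2202.10799.

\bibitem{BGT}
\uppercase{Bingham, N. H.---Goldie, C. M.---Teugels, J. L.}:
\textit{Regular variation}, Cambridge University Press, 1987.

\bibitem{Bro20}
\uppercase{Brosset, F.---Klein, T.---Lagnoux, A.---Petit, P.}:
\textit{Large deviations at the transition for sums of Weibull-like random variables}, arXiv:2007.08164.

\bibitem{Dem98}
\uppercase{Dembo, A.---Zeitouni, O.}:
\textit{Large deviations techniques and applications}, 2nd ed., Springer, New York, 1998.

\bibitem{Dur22}
\uppercase{Durmus, A.---Moulines, E.---Naumov, A.---Samsonov, S.}:
\textit{Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation}, arXiv:2207.04475.

\bibitem{Fan22}
\uppercase{Fan, X.---Alquier, P.---Doukhan, P.}:
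\textit{Deviation inequalities for stochastic approximation by averaging}, Stochastic Process. Appl. {\bf 152} (2022), 452--485.

\bibitem{Ga73}
\uppercase{Galambos, J.---Seneta, E.}:
\textit{Regularly varying sequences}, Proc. Amer. Math. Soc. {\bf 41} (1973), 110--116.

\bibitem{Lou99}
\uppercase{Louani, D.}:
\textit{Some large deviations limit theorems in conditional nonparametric statistics}, Statistics {\bf 33} (1999), 171--196.

\bibitem{Mok09}
\uppercase{Mokkadem, A.---Pelletier, M.---Slaoui, Y.}:
\textit{Revisiting R\'ev\'esz's stochastic approximation method for the estimation of a regression function}, ALEA Lat. Am. J. Probab. Math. Stat. {\bf 6} (2009), 63--114.

\bibitem{Mok08}
\uppercase{Mokkadem, A.---Pelletier, M.---Thiam, B.}:
\textit{Large and moderate deviations principles for kernel estimators of the multivariate regression}, Math. Methods Statist. {\bf 17} (2008); arXiv:math/0703341.

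\bibitem{Nag69}
\uppercase{Nagaev, A. V.}:
\textit{Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I}, Theory Probab. Appl. {\bf 14} (1969), 51--64.

\bibitem{Pol92}
\uppercase{Polyak, B. T.---Juditsky, A. B.}:
\textit{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim. {\bf 30} (1992), 838--855.

\bibitem{Rev77}
\uppercase{R\'ev\'esz, P.}:
\textit{How to apply the method of stochastic approximation in the non-parametric estimation of a regression function}, Math. Operationsforsch. Statist., Ser. Statistics {\bf 8} (1977), 119--126.

\bibitem{Sla13}
\uppercase{Slaoui, Y.}:
\textit{Large and moderate deviation principles for averaged stochastic approximation method for the estimation of a regression function}, arXiv:1304.7678.

\end{thebibliography}
\end{document}
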